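# Sharp limits of decentralized learning for diffusing agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that copy better policies from their neighbors can learn without central control. Kinetic theory predicts that the variance of their policies scales as $D^{1/2}$ with the mutation rate $D$, and that the product of variance and learning time is independent of $D$. We analyze the limit $D\to0$, without any closure, for agents that perform independent random walks on a lattice and compare a quadratic reward. The variance is of order $D^{1/3}$ in one dimension, and asymptotic to an explicit multiple of $[D\ln(1/D)]^{1/2}$ in two. In both cases the uncertainty product diverges, at every fixed density and teaching rate. In higher dimensions the kinetic predictions hold with an explicitly renormalized teaching rate. When the policy also steers the motion, the predicted precision remains out of reach in one and two dimensions, provided the occupation numbers keep a bounded fourth moment.

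---

A swarm of simple robots can improve its behavior if each robot occasionally adopts the policy of a more successful neighbor [1]. Jung, Ozawa and Bertin [2] gave this process a kinetic theory. For a quadratic reward they obtained the stationary policy variance, or diversity, $\sigma^2$ and the learning time $\tau_L$,

$$\sigma^2=\sqrt{2D/\lambda_0},\qquad \tau_L=(2D\lambda_0)^{-1/2},\qquad \tau_L\sigma^2=1/\lambda_0 .\tag{1}$$

Here $D$ is the mutation rate and $\lambda_0$ is proportional to the teaching rate. The first formula parallels Kimura's mutation-selection balance [3]. The last is an uncertainty relation, whose generality was left open in Ref. [2]. It suggests that speed and precision can both be improved without limit by communicating more often.

Equation (1) treats the two partners of a teaching event as independent, an assumption retained in later versions of the theory [4,5]. Yet two agents that have just interacted carry the same policy and are likely to meet again. Recent simulations indeed report deviations at very small mutation rates, attributed to spatial inhomogeneities [5].

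Such correlations are familiar from the voter model, which clusters in dimensions $d\le2$ [6,7]. Scaling arguments and simulations show that they weaken selection against deleterious mutations in one dimension [8,9]. Rigorous results include reaction-diffusion limits of perturbed voter models in $d\ge3$ [10], limits with logarithmic renormalization in $d=2$ [11,12], and dimension-dependent drift loads [13]. These works concern discrete types, and the strength of selection is a given parameter. In decentralized learning the policies form a continuum, and the strength of selection is set by the unknown diversity itself. To our knowledge, the resulting stationary state has not been determined beyond the assumption of independence.

In this Letter, we determine how well a lattice swarm of diffusing agents learns when mutations are weak. We prove lower and upper bounds of the same order for diversity and learning time in every dimension, with exact constants for $d\ge2$. The main tool is an exact two-agent identity, which limits how different two neighbors can be.

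*Agent-based model* — We place $N$ agents on the periodic lattice $(\mathbb Z/L\mathbb Z)^d$, with density $\rho=(N-1)/L^d$. Agent $i$ occupies a cell $x_i$ and hops to each neighboring cell at rate $D_0$. Its policy $p_i$ diffuses in $[-1,1]$ with coefficient $D$ and reflecting boundaries. Its reward is $-U(p_i)$, where $U(p)=(p-b)^2$. The target is $b=0$ unless stated otherwise.

We write $i\sim j$ for an ordered pair of distinct agents in the same cell, and $\delta g=g(p_i)-g(p_j)$. For each $i\sim j$, agent $j$ copies the policy of agent $i$ at rate

$$\lambda_T(1-\theta),\qquad \theta=\tanh(\alpha\,\delta U).\tag{2}$$

This is the teaching rule of Ref. [2], with local communication and fully relaxed memory as assumed in its kinetic theory. Factorizing the pair distribution and linearizing $\theta$ gives Eq. (1) for small $D$, with $\lambda_0=4\lambda_T\alpha\rho$.

The stationary state is unique by Doeblin's criterion, since with positive probability agents only hop and mutate during a unit of time. In this state the positions are independent and uniform. We denote by $\langle g\rangle$ the expectation of $N^{-1}\sum_i g(p_i)$. By symmetry $\langle p\rangle=0$, so $\sigma^2=\langle p^2\rangle$.

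We let $L\to\infty$ first and then $D\to0$, with $\rho,\alpha,\lambda_T,D_0>0$ fixed. Inequalities are understood for small $D$ and all sufficiently large $L$. The constants $c,C$ may change from line to line and never depend on $D$ or $L$.

*Renormalized learning rate* — Let $\pi_t(x)$ be the law of the separation of two agents that start in the same cell, and let $G_s(x)=\int_0^\infty e^{-t/s}\pi_t(x)\,dt$. This Green function has the standard properties

$$(s^{-1}-2D_0\Delta)G_s=\mathbf 1_{x=0},\quad 0\le G_s\le G_s(0),\quad \sum_xG_s=s,\quad \sum_x|\nabla G_s|\le C\sqrt s .\tag{3}$$

We define a time $\tau$ and a policy scale $w$ by

$$\Gamma_s=\lambda_T^{-1}+2G_s(0),\qquad w^2=2D\tau,\qquad 4\alpha\rho\,\tau w^2=\Gamma_\tau .\tag{4}$$

The solution is unique because $\Gamma_s/s$ decreases. Equivalently, $w^2$ and $\tau$ are given by Eq. (1) with $\lambda_0$ replaced by

$$\lambda_{\rm eff}=\frac{\lambda_0}{1+2\lambda_TG_\tau(0)} .$$

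For large $s$, one has $\Gamma_s\simeq\sqrt{s/(2D_0)}$ in $d=1$ and $\Gamma_s\simeq\ln s/(4\pi D_0)$ in $d=2$, while $G_\infty(0)$ is finite in $d\ge3$. Hence

$$w^2\simeq\begin{cases}\left(\dfrac{D}{16\alpha^2\rho^2D_0}\right)^{1/3}, & d=1,\\[3mm] \left(\dfrac{D\ln(1/D)}{16\pi\alpha\rho D_0}\right)^{1/2}, & d=2,\\[3mm] \left(\dfrac{2D}{\lambda_0}\,\big(1+2\lambda_TG_\infty(0)\big)\right)^{1/2}, & d\ge3.\end{cases}\tag{5}$$

**Theorem 1 (diversity).** *There are numerical constants $c,C>0$ such that $cw^2\le\sigma^2\le Cw^2$ in every dimension. For $d\ge2$, the stationary law of $p/w$ converges to the standard Gaussian, and $\sigma^2/w^2\to1$.*

To measure the learning time, we start from the stationary state and move the target to $b=\beta w$ at $t=0$, with $\beta\ge1$ fixed. Let $\tau_L$ be the first time at which $\langle p\rangle=(1-e^{-1})b$.

**Theorem 2 (learning time).** *In every dimension $\tau_L\ge c_\beta\tau$, where $c_\beta>0$ depends only on $\beta$. If $\beta$ exceeds a numerical constant $\beta_0$, then also $\tau_L\le\beta^2\tau$. For $d\ge2$ and every $\beta\ge1$, the mean at time $t\tau$ satisfies $\langle p\rangle/b\to1-e^{-t}$ locally uniformly in $t\ge0$, so that $\tau_L/\tau\to1$.*

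The uncertainty relation thus depends on dimension:

$$\begin{aligned}\tau_L\sigma^4&\asymp\frac1{\alpha^2\rho^2D_0}, && d=1,\ \beta>\beta_0,\\ \tau_L\sigma^2&\simeq\frac{\ln(1/D)}{32\pi\alpha\rho D_0}, && d=2,\\ \tau_L\sigma^2&\to\frac1{\lambda_0}+\frac{G_\infty(0)}{2\alpha\rho}, && d\ge3.\end{aligned}\tag{6}$$

Here $\asymp$ means equality up to factors depending only on $\beta$. Three consequences follow. (i) For $d\le2$, diversity and learning time both exceed Eq. (1) by a diverging factor, however large the fixed density. (ii) In these dimensions the teaching rate drops out of the asymptotics, and the mobility $D_0$ takes its place. (iii) For $d\ge3$, faster teaching helps only until $\lambda_{\rm eff}$ saturates at $2\alpha\rho/G_\infty(0)$.

We prove the lower bounds next. The upper bounds and exact constants are derived in the End Matter.

*Exact balance equations* — For a quantity $F$ attached to pairs of agents, define

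$$[F]=\frac{\lambda_T}N\,\mathbb E\sum_{i\sim j}F_{ij},\qquad Z_s(F)=\frac1N\,\mathbb E\sum_{i\ne j}G_s(x_i-x_j)F_{ij}.$$

If $g'(\pm1)=0$, Eq. (2) and the antisymmetry of $\delta g$ give

$$\frac{d\langle g\rangle}{dt}=D\langle g''\rangle-[\theta\,\delta g].\tag{7}$$

For $g=U$, reflection contributes an additional nonpositive term. Therefore

$$\alpha^{-1}[\theta^2]\le[\theta\,\delta U]\le2D-\frac{d\langle U\rangle}{dt}.\tag{8}$$

Now let $F_{ij}=F(p_i,p_j)$ be smooth and symmetric, vanish for $p_i=p_j$, and have zero normal derivative at the boundary. Write $\Delta_p=\partial_{p_i}^2+\partial_{p_j}^2$. Then

$$\Gamma_s[F]=Z_s\big(s^{-1}F+D\Delta_pF\big)-\frac{dZ_s(F)}{dt}+S,\tag{9}$$

$$S=-2\Big[\theta\sum_{l\ne i,j}G_s(x_l-x_i)\,(F_{il}-F_{jl})\Big].$$

To prove this, differentiate $Z_s(F)$. By Eq. (3), hopping contributes $Z_s(F)/s-[F]/\lambda_T$. Mutations contribute $DZ_s(\Delta_pF)$. When $j$ copies $i$, the double sum changes by

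$$-2G_s(0)F_{ij}+2\sum_{l\ne i,j}G_s(x_l-x_i)(F_{il}-F_{jl}).$$

Since $x_i=x_j$, the first term is symmetric in $i,j$ and the second is antisymmetric. Summing them against the rate (2) gives $-2G_s(0)[F]+S$, which proves Eq. (9). Testing pair sums against a Green function is a known way to renormalize collision rates, used for instance for coagulating Brownian particles [14].

For $F=|\delta g|^2$, with $g$ real or complex, the three-agent term obeys

$$|S|\le8\|g\|_\infty\,\big[\,|\theta|\,|\delta g|\,W\big],\qquad W=\sum_{l\ne i,j}G_s(x_l-x_i).\tag{10}$$

Given $x_i$ and $x_j$, the weight $W$ is a sum of independent variables in $[0,G_s(0)]$, with mean tending to $\rho s$. By Chernoff's inequality it lies in $[\rho s/2,2\rho s]$, except with probability at most $2e^{-c\rho s/G_s(0)}$. When $s$ is a fixed multiple of $\tau$, this probability is smaller than every power of $D$, which we write $O(D^\infty)$. Since $\mathbb EW^2$ grows only polynomially in $1/D$, we may assume $\rho s/2\le W\le2\rho s$ at a cost $O(D^\infty)$. The same holds for the sum over all $l\neq i$. No independence of the policies is needed.

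*A speed limit for learning* — Equation (7) shows that learning needs differences between neighbors, and Eq. (9) limits their supply.

**Lemma.** *Fix $0<\kappa\le1$. Consider a time window of length $T=\kappa\tau$ with constant target, at whose start $\langle U\rangle=U_0$. Let $g=\psi(p/\epsilon)$, where $\psi$ is smooth, $\psi'$ has compact support, and $\epsilon$ is a fixed multiple of $w$ with $DT\le\epsilon^2$. Put $X=\int[\,|\theta\,\delta g|\,]\,dt$ and $\eta=\sqrt\kappa\,(1+U_0/w^2)$. Then, with $C$ depending only on $\psi$,*

$$\Gamma_T\int[(\delta g)^2]\,dt\le C\rho T(1+X),\qquad X\le C(\sqrt\eta+\eta).\tag{11}$$

*Proof.* Integrate Eq. (9) over the window, with $s=T$ and $F=(\delta g)^2$. Since $Z_T(1)=\rho T$, the first two terms on the right contribute at most $C\rho T$. By Eq. (10), $S$ contributes at most $C\rho TX+O(D^\infty)$. This is the first inequality.

By Eq. (8), $\int[\theta^2]\,dt\le\alpha(U_0+2DT)$. The Cauchy–Schwarz inequality then gives

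$$X^2\le C\,\frac{\alpha\rho T(U_0+2DT)}{\Gamma_T}\,(1+X).$$

The ratio $\Gamma_T/\Gamma_\tau$ tends to $\sqrt\kappa$ for $d=1$ and to $1$ for $d\ge2$. By Eq. (4), the fraction is therefore at most $\eta$. Solving for $X$ finishes the proof. ∎

For the lower bound in Theorem 1, choose $\psi(u)=u^2$ on $[-1,1]$ and $\epsilon^2=\kappa w^2=2DT$. By Chebyshev's inequality there is a numerical $c_0\in(0,1)$ such that

$$\sigma^2\le c_0\epsilon^2\quad\Longrightarrow\quad\langle g''\rangle\ge\epsilon^{-2}.\tag{12}$$

Suppose that $\sigma^2\le c_0\epsilon^2$. Stationarity and Eq. (7) give $X\ge DT/\epsilon^2=1/2$. But $\eta\le2\sqrt\kappa$, which contradicts Eq. (11) for a small numerical $\kappa$. Hence $\sigma^2>c_0\kappa w^2$.

For the lower bound in Theorem 2, note that the upper bound in Theorem 1 and Eq. (8) keep $\langle U\rangle$ and $\langle p^2\rangle$ below $Cw^2$ for times of order $\tau$. Here $C$ depends on $\beta$ and on the time horizon. Choose $\psi(u)=u$ on $[-1,1]$ and $\epsilon=\kappa^{-1/8}w$, so that $|\langle p\rangle-\epsilon\langle g\rangle|\le Cw^2/\epsilon$. Equations (7) and (11) give, for $|t-t'|\le\kappa\tau$,

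$$|\langle p\rangle_t-\langle p\rangle_{t'}|\le Cw^2/\epsilon+\epsilon X\le C\kappa^{1/8}w.\tag{13}$$

For small $\kappa$ the mean cannot reach $(1-e^{-1})b$ within time $\kappa\tau$. Thus $\tau_L\ge c_\beta\tau$.

*Policy-dependent motion* — In the examples of Ref. [2], the policy also sets an agent's velocity. We therefore let an agent hop in direction $e$ at a rate $r_e(p)\ge0$ that is Lipschitz in $p$, with $r_e(0)+r_{-e}(0)=2D_0$. This allows a policy-dependent drift. The positions need no longer be independent, and we control them through the number $n_x$ of agents in cell $x$.

**Theorem 3.** *Consider any stationary state of this model with $L^{-d}\sum_x\mathbb En_x^4\le M$. For small $D$, its mean squared error satisfies*

$$\langle p^2\rangle\ge c\,D^{2/5}\quad(d=1),\qquad\langle p^2\rangle\ge c\sqrt{D\ln(1/D)}\quad(d=2),$$

*where $c>0$ depends only on $M$ and the fixed parameters.*

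*Proof.* Write $\sigma^2=\langle p^2\rangle$ and take $g$ as in Eq. (12), with $\epsilon^2=\sigma^2/c_0$. We may assume that $\epsilon$ is small. Equations (7), (8) and (12) remain valid. With $F=(\delta g)^2$ they give

$$D/\epsilon^2\le[\theta\,\delta g]\le(2\alpha D[F])^{1/2},\qquad\text{so}\qquad[F]\ge D/(2\alpha\epsilon^4).$$

Since $[F]\le C$, it follows that $D\le C\epsilon^4$.

Now use Eq. (9) with $s=\epsilon^{-2}$. Hölder's inequality and the moment assumption give $Z_s(1)\le Cs$ and $[W^2]\le Cs^2$. The first term on the right is thus at most $C(1+D/\epsilon^4)\le C$. Also $|S|\le C[\theta^2]^{1/2}[W^2]^{1/2}\le Cs\sqrt D\le C$. The differences $r_e(p)-r_e(0)$ add one more term to Eq. (9), bounded by

$$C\sum_z|\nabla G_s(z)|\,\frac1N\mathbb E\sum_i|p_i|\,n_{x_i+z}\le C\sigma\sqrt s\le C .$$

Hence $\Gamma_s[F]\le C$, that is, $\epsilon^4\ge cD\,\Gamma_{1/\epsilon^2}$. Finally $\Gamma_{1/\epsilon^2}\ge c/\epsilon$ for $d=1$ and $\Gamma_{1/\epsilon^2}\ge c\ln(1/\epsilon)$ for $d=2$, which gives both claims. ∎

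In $d\le2$, such a swarm can therefore reach the precision of Eq. (1) only by developing unbounded density fluctuations.

*Conclusion and outlook* — For independently diffusing lattice agents with weak mutations, learning is limited by how often an agent meets partners with different policies. For $d\ge2$, the Gaussian distribution and exponential response of kinetic theory survive, with $\lambda_0$ replaced by $\lambda_{\rm eff}$. For $d=1$ the exponents change, including the one in the uncertainty relation. We have not identified the limiting distribution in $d=1$. For policy-dependent motion, it remains open when the moment assumption holds and whether the exponent $2/5$ is attained. Noisy memories and off-lattice communication, both present in the simulations of Refs. [2,5], are not covered by our proofs.

---

[1] M. Y. Ben Zion, J. Fersula, N. Bredeche, and O. Dauchot, Sci. Robot. **8**, eabo6140 (2023).

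[2] G. Jung, M. Ozawa, and E. Bertin, Phys. Rev. Lett. **134**, 248302 (2025); arXiv:2501.03948.

[3] M. Kimura, Proc. Natl. Acad. Sci. USA **54**, 731 (1965).

[4] G. Jung, J. Asnacios, M. Ozawa, O. Dauchot, and E. Bertin, arXiv:2607.02171.

[5] G. Jung and E. Bertin, arXiv:2609.15839.

[6] R. A. Holley and T. M. Liggett, Ann. Probab. **3**, 643 (1975).

[7] M. Bramson and D. Griffeath, Z. Wahrsch. Verw. Gebiete **53**, 183 (1980).

[8] O. Hallatschek and D. R. Nelson, Evolution **64**, 193 (2010).

[9] J. Otwinowski and J. Krug, Phys. Biol. **11**, 056003 (2014); arXiv:1302.4326.

[10] J. T. Cox, R. Durrett, and E. A. Perkins, Astérisque **349** (2013); arXiv:1103.1676.

[11] A. Etheridge, N. Freeman, S. Penington, and D. Straulino, Ann. Appl. Probab. **27**, 2605 (2017).

[12] J. T. Cox and E. A. Perkins, arXiv:2310.00812.

[13] R. Forien and S. Penington, arXiv:1512.06163.

[14] A. Hammond and F. Rezakhanlou, Arch. Ration. Mech. Anal. **185**, 1 (2007).

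---

## End Matter

This section completes the proofs of Theorems 1 and 2. The motion is again independent of the policy.

*Upper bound on the diversity* — Put $q=|p-b|$ and let $w\le a\le1/5$. Fix a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $[2,3]$ and supported in $[1,4]$. We apply Eq. (9) with $s=\tau$ and

$$F=|\delta g|^2,\qquad g=\chi(q/a)\,e^{\mathrm iq/w}.$$

The wavelength is chosen so that the oscillating terms cancel. Indeed, $F=|g_i|^2+|g_j|^2-2\,\mathrm{Re}\,g_i\bar g_j$, while $D\tau=w^2/2$ and $w^2g''=-g+O(w/a)\mathbf 1_{a\le q\le4a}$. Therefore

$$F+D\tau\Delta_pF\ge\sum_{l\in\{i,j\}}\Big(\mathbf 1_{2a\le q_l\le3a}-\frac{Cw}a\,\mathbf 1_{a\le q_l\le4a}\Big).$$

Define $\ell=|\max(q_i,a)-\max(q_j,a)|$ and $\Phi_a=[\,|\theta|\,\ell\,]$. We have $|\delta g|\le C\ell/w$ and $\ell\le|\delta U|/a$. Since $|\delta g|\le2$ and $\alpha aw\le1$, it also follows that $|\delta g|\le C|\theta|/(\alpha aw)$. Multiplying the two bounds on $|\delta g|$ and using Eq. (4) yields $\Gamma_\tau[F]\le C\rho\tau\Phi_a/a$. Equation (10) gives $|S|\le C\rho\tau\Phi_a/w+O(D^\infty)$.

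Inserting these estimates in Eq. (9), with the Chernoff bounds on $\sum_{l\ne i}G_\tau(x_l-x_i)$, we obtain

$$\mathbb P(2a\le q\le3a)\le\frac{Cw}a\,\mathbb P(a\le q\le4a)+\frac{C\tau}w\Phi_a+\frac1\rho\frac{dZ_\tau(F)}{dt}+O(D^\infty).\tag{14}$$

The constant $C$ is numerical and the error is uniform in $a$.

Consider the stationary state, and define $J(a)=[\,|\theta|\,\mathbf 1\{a\text{ lies between }q_i\text{ and }q_j\}]\ge0$. Apply Eq. (7) to $\int_0^{q}h$, for smooth $h$ compactly supported in $(0,1)$. This gives $D\langle h'(q)\rangle=\int hJ$. The law of $q$ has no atoms, because policies diffuse between teaching events. It thus has a density $\varphi$ with $-D\varphi'=J$.

In particular, $\varphi$ is nonincreasing and $\Phi_a=\int_a^1J\le D\varphi(a)$. Equation (14) becomes

$$\varphi(3a)\le\frac{Cw}a\,\varphi(a)+O(D^\infty).$$

Starting from $w\varphi(w)\le1$, iteration gives

$$w\varphi(3^kw)\le C^k3^{-k(k-1)/2}+O(D^\infty)$$

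up to the first $k$ with $3^kw>1/5$. Beyond that point $\varphi=O(D^\infty)$ by monotonicity. Every moment of $p/w$ is therefore bounded by a numerical constant. In particular, $\sigma^2\le Cw^2$.

The moments remain bounded for times of order $\tau$ after the target is moved. Indeed, teaching and reflection can only decrease $\langle U^k\rangle$, so $d\langle U^k\rangle/dt\le2k(2k-1)D\langle U^{k-1}\rangle$.

*Upper bound on the learning time* — Average Eq. (14) over $0\le t\le\beta^2\tau$. By Eq. (8), $\langle U\rangle\le C\beta^2w^2$ on this interval, and the average of $\Phi_a\le[\theta\,\delta U]/a$ is at most $CD/a$. Since $0\le Z_\tau(F)\le4\rho\tau$, the derivative term contributes at most $4/\beta^2$. Hence, for $w\le a\le\beta^2w$, the average of $\mathbb P(2a\le q\le3a)$ is at most $Cw/a$.

The range $2w\le q\le2\beta^2w$ is covered by $O(1+\ln\beta)$ such intervals, each contributing at most $Cw$ to the average of $\langle q\rangle$. Smaller values of $q$ contribute at most $2w$. Larger values contribute at most $\langle U\rangle/(\beta^2w)\le Cw$. At some time $t\le\beta^2\tau$ we thus have

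$$|\langle p\rangle-b|\le\langle q\rangle\le Cw(1+\ln\beta).$$

For large $\beta$ this is less than $b/e$, which proves $\tau_L\le\beta^2\tau$.

*Hydrodynamic limit for $d\ge2$* — It suffices to consider sequences $D\to0$ along which $L$ grows sufficiently fast. We now measure time in units of $\tau$ and set

$$y=x/\sqrt\tau,\qquad u=p/w,\qquad\Omega=\rho\tau^{d/2},\qquad V=(u-\beta\mathbf 1_{t>0})^2 .$$

The process is stationary for $t\le0$, and we also allow $\beta=0$. Let $\nu_t$ be the measure with mass $1/\Omega$ at each point $(y_i,u_i)$. By translation invariance, expectations of sums over a bounded region of $y$, divided by $\Omega$, are controlled by averages per agent. For smooth $g(u)$ with $g'$ compactly supported, Eqs. (8) and (11) give on bounded time intervals

$$\int\Big(\tau[\,|\theta\,\delta g|\,]+\Gamma_\tau[(\delta g)^2]+\tau[\theta\,\delta V]\Big)dt\le C.\tag{15}$$

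(a) *Compactness.* Take smooth, compactly supported $\zeta(t,y)$ and $g(u)$. Up to a vanishing discretization error, the drift of $\nu_t(\zeta g)$ is

$$\nu_t\Big(\big(\partial_t+D_0\Delta_y+\tfrac12\partial_u^2\big)\zeta g\Big)-\frac{\tau\lambda_T}\Omega\sum_{i\sim j}\zeta(t,y_i)\,\theta\,\delta g .\tag{16}$$

Hopping and mutation contribute $O(1/\Omega)$ to the variance of its martingale part. By Eq. (15), teaching contributes $O(\tau/(\Omega\Gamma_\tau))$. Both vanish for $d\ge2$.

The drift is bounded in $L^1$ by Eq. (15). Helly's theorem then makes $t\mapsto\nu_t(\zeta g)$ tight in $L^1_{\rm loc}$. Using a countable dense family of test functions, we extract a subsequence converging in law. By the law of large numbers for the positions and the moment bounds, the limit has the form $dy\,\mu_{t,y}(du)$, with random probability measures $\mu_{t,y}$. All their moments have bounded expectations on bounded time intervals.

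(b) *Linearization.* Let $V_K$ be a smooth, nondecreasing, 1-Lipschitz function of $V$, equal to $V$ for $V\le K$ and constant for $V\ge2K$. Take $K$ so large that $V\le K/2$ on the support of $g$. We claim that

$$|\theta-\alpha w^2\delta V_K|\,|\delta g|\le\big(C/K+o(1)\big)\,\theta\,\delta V .$$

If both values of $V$ are at most $K$, this follows from $|\tanh z-z|\le|z|^3/3$. Otherwise $\delta g\neq0$ forces $|\delta V|\ge K/2$, while $\alpha w^2|\delta V_K|\le2|\theta|$ for small $D$. This proves the claim.

By Eqs. (4) and (15), the last term of Eq. (16) therefore equals $-A_t/4$ up to an $L^1$ error $C/K+o(1)$, where

$$A_t=\frac{\Gamma_\tau\lambda_T}{\rho\Omega}\sum_{i\sim j}\zeta(t,y_i)F_{ij},\qquad F=\delta g\,\delta V_K .$$

(c) *From neighbors to distant pairs.* Let $s=\kappa\tau$ with $\kappa\le1$, and define

$$B_t=\frac1{\rho\Omega}\sum_{i\ne j}\zeta(t,y_i)\,\frac{G_s(x_i-x_j)}s\,F_{ij}.$$

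Then $\mathbb E|B_t|\le C$, where constants may now depend on $K$. We repeat the computation leading to Eq. (9), without taking expectations, separately for $t<0$ and $t>0$. It shows that the drift of $\kappa B_t$ is

$$B_t-(\Gamma_s/\Gamma_\tau)A_t+R_t .$$

The remainder $R_t$ has three parts, which we bound in $L^1$:

- Mutations and the terms containing $\partial_t\zeta$ or $\Delta\zeta$ contribute $O(\kappa)$.
- The cross term $\nabla\zeta\cdot\nabla G_s$ contributes $O(\sqrt\kappa)$, by Eq. (3).
- In the three-agent term, the part without $\theta$ still cancels because $y_i=y_j$. The rest contributes at most $C\kappa\int\tau[\,|\theta|(|\delta g|+|\delta V_K|)]\,dt+o(1)$, which is $O(\kappa)$ by Eq. (15).

The martingale part of $\kappa B_t$ vanishes. By Eq. (3), a hop changes $\kappa B_t$ by $O(\tau^{-1/2}/\Omega)$ in mean square. Its derivative with respect to one policy is $O(1/\Omega)$ in mean square. Outside the Chernoff exception, a teaching event changes it by $O((|\delta g|+|\delta V_K|)/\Omega)$. Each of these changes is localized by the factor $\zeta$, so the variance is again $O(1/\Omega+\tau/(\Omega\Gamma_\tau))$.

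Since $\Gamma_s/\Gamma_\tau\to1$, integration over time gives

$$\limsup_{D\to0}\ \mathbb E\Big|\int(A_t-B_t)\,dt\Big|\le C\sqrt\kappa .$$

(d) *The limit equation.* The quantity $B_t$ is an integral against $\nu_t\otimes\nu_t$ with spatial kernel $\tau^{d/2}G_s/s$. By the local central limit theorem, this kernel converges in $L^1$ to a probability density of width $\sqrt\kappa$. Because $F$ is bounded and the positions are independent, an $L^1$ approximation of the kernel by a continuous, compactly supported function changes $B_t$ little in expectation. We may thus pass to the limit in $\int B_t\,dt$.

Now let $\kappa\to0$, so that the kernel becomes an approximate identity, and then let $K\to\infty$. The teaching term becomes $-\frac14\iint\delta g\,\delta V\,d\mu\,d\mu$. Almost surely, in the sense of distributions,

$$(\partial_t-D_0\Delta_y)\,\mu(g)=-\mu(Hg)+\tfrac12m\,\mu(g),\qquad H=\tfrac12(V-\partial_u^2),\quad m=\mu(V).\tag{17}$$

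By approximation this extends to Schwartz functions $g$, which may depend smoothly on time. The function $\mu(g)$ is bounded, and the right side has bounded moments of every order. Hence Duhamel's formula holds, and $\mu$ has a vaguely continuous version.

*Solution of the hydrodynamic equation* — We first prove a comparison principle. Let $[t_0,t_1]$ be an interval with constant target, let $g$ be a Schwartz function, and set

$$f(t,y)=\mu_{t,y}\big(e^{-(t_1-t)H}g\big).$$

This function is bounded and solves $(\partial_t-D_0\Delta_y)f=mf/2$. We claim that $f(t_0,\cdot)\le0$ implies $f(t_1,\cdot)\le0$.

Let $P_r$ be the heat semigroup. The moment bounds show that $\int_{t_0}^{t_1}\!\int m^{2d+2}(1+|y|)^{-d-1}dy\,dt$ is almost surely finite. Hölder's inequality with exponent $d+1$ then gives $\int_{t_0}^tP_{t-r}(m^2)(y)\,dr\le C(1+|y|)$, with a random finite $C$. By Duhamel's formula and Cauchy–Schwarz, the positive part of $f$ satisfies

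$$f_+^2(t,y)\le C(1+|y|)\int_{t_0}^tP_{t-r}\big(f_+^2(r,\cdot)\big)(y)\,dr .$$

Iterating $k$ times and using the Gaussian moments of the maximum of Brownian motion gives

$$f_+^2\le\|f\|_\infty^2\,C^k(1+|y|+\sqrt k)^k/k! .$$

This tends to zero as $k\to\infty$, which proves the claim.

Consider the stationary case $\beta=0$. The kernel of $e^{-rH}$ is Mehler's kernel. In each argument it is proportional to a Gaussian density of variance $\tanh r$. For $\gamma>0$, take

$$g=(v-u^2)\,e^{-\gamma u^2},\qquad1/v=\coth r+2\gamma .$$

A Gaussian of variance $v$ has second moment at least $v$, so $e^{-rH}g\le0$ everywhere. The comparison principle gives $\mu(g)\le0$. Letting $\gamma\to0$ and $r\to\infty$, we find $m\ge1$ almost everywhere.

Let $h_k$ be the Hermite functions, so that $Hh_k=(k+\frac12)h_k$ and $h_0>0$. The law of $\mu$ is invariant under translations in space and time. Taking expectations in Eq. (17) with $g=h_0$ therefore gives $\mathbb E\,(m-1)\mu(h_0)=0$. Hence $m=1$ almost everywhere, and

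$$(\partial_t-D_0\Delta_y)\,\mu(h_k)=-k\,\mu(h_k).$$

For $k\ge1$, a solution that is bounded for all negative times must vanish. Thus $\mu$ is proportional to $h_0$, that is, $\mu$ is the standard Gaussian. All subsequential limits agree, and the moment bounds give $\sigma^2/w^2\to1$. This completes the proof of Theorem 1.

Finally let $\beta\ge1$. By the stationary result and continuity, $\mu_{0,y}$ is the standard Gaussian. Under $e^{-tH}$ it evolves into a multiple of the Gaussian $\mathcal N_t$ with mean $\beta(1-e^{-t})$ and variance $1$.

If $\mathcal N_{t_1}(g)=0$, the function $f$ above therefore vanishes at $t=0$. The comparison principle applied to $\pm g$ gives $\mu_{t_1,y}(g)=0$. Hence $\mu_{t,y}=\mathcal N_t$, and $\langle p\rangle/b\to1-e^{-t}$ weakly in time. The equicontinuity bound (13) makes this convergence locally uniform, which completes the proof of Theorem 2. ∎
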